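# Gain-independent integral control of stochastic unimolecular networks – the harmonic integral controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** The antithetic integral controller regulates the mean of a noisy reaction network exactly, but it becomes arbitrarily slow when the input gain is small. The exponential integral controller is insensitive to that gain, but its stochastic model has an absorbing state. We ask whether one mass-action controller can have the merits of both, and we construct one. This *harmonic integral controller* has two species, and its integral variable is a difference of harmonic sums. It uses trimolecular reactions and matched rate constants, and it has an offset parameter $c>0$. For $c>2$, every stable unimolecular network with positive DC-gain and every set-point above the basal output, we prove that the closed loop is ergodic and that the mean output converges to the set-point. Moreover, the stationary variance and the integrated absolute error of the mean after a given fold change in the input gain are bounded uniformly over all input gains in $(0,\infty)$. The condition $c>2$ is sharp.

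## 1 Introduction

A controller made of molecules has to integrate a signed error using nonnegative variables. Briat [1] compares two ways of doing so. The antithetic integral controller [2, 3] stores the integral in the difference of two species. Regularized controllers pass the integral through a positive increasing function, and the exponential function gives the autocatalytic controller of [4, 5, 6].

Each has an advantage that the other lacks. The antithetic controller remains an exact integrator when copy numbers are discrete and random [3], but its speed depends on the gain between the controller and the system. Under the exponential controller, the spectrum of the linearized loop does not depend on that gain [1], a property related to fold-change detection [4] and dynamical compensation [7]. However, as noted in [1], this controller stops working when its last molecule disappears. This raises the question addressed here: *is the absorbing state the price of gain independence?*

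Earlier work leaves this open. Extinction is typical of networks with absolute concentration robustness [8, 9], and controllers of that type achieve approximate regulation in scaling limits [10]. The characterizations of stochastic adaptation that is robust to the controller's own rate constants [11, 12] lead to integral variables that are linear in the copy numbers. For antithetic control, ergodicity is known over ranges of parameters [3, 13], and boundedness of the deterministic model is known for all gains [14]. These results do not give transient bounds that are uniform in the gain, and Remark 7 shows that no such bounds hold.

We answer the question in the negative by regularizing each half of the antithetic integrator. The integral variable is then logarithmic in the copy numbers, and its drift is exactly proportional to the tracking error at every state, including those where a species is absent.

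The main result, Theorem 11, concerns stable unimolecular networks with a reachable set-point and a controller offset $c>2$. It gives ergodicity and exact tracking of the mean, together with variance and transient bounds that hold for all input gains at once. No large-copy-number approximation is made. Theorem 12 shows that the variance bound fails for $c\le2$. To our knowledge, no mass-action controller was previously known to have these properties. The costs are two trimolecular reactions and a matching condition between rate constants of the controller. Because of that condition, there is no conflict with [11, 12].

**Outline.** Section 2 introduces harmonic integration. Section 3 treats the deterministic closed loop and Section 4 the stochastic one. Limitations are discussed in Section 5.

## 2 Positive integration in the stochastic setting

We first recall a balance identity for Markov chains and then define the integrator.

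### 2.1 Stationary balance

For a Markov chain on a countable set with jump rates $Q(\sigma,\sigma')$, let

$$\mathbb A^\pm f(\sigma):=\sum_{\sigma'}Q(\sigma,\sigma')\,\big(f(\sigma')-f(\sigma)\big)_\pm ,$$

where $a_\pm=\max\{\pm a,0\}$. The generator is $\mathbb A=\mathbb A^+-\mathbb A^-$. We write $\pi(f)$ for the mean of $f$ under $\pi$, and $\pi(f;E)$ for $\pi(f\mathbf 1_E)$. The following is the classical level-crossing identity.

**Lemma 1.** *If the chain is nonexplosive and $\pi$ is stationary, then $\pi(\mathbb A^+f)=\pi(\mathbb A^-f)$ in $[0,\infty]$ for every real function $f$.*

*Proof.* Fix a level $a$. On $[0,1]$, the numbers of jumps into and out of $\{f>a\}$ differ by $\mathbf 1_{f(\sigma(1))>a}-\mathbf 1_{f(\sigma(0))>a}$, which has mean zero. Hence the stationary fluxes into and out of this set are equal. Integrate over $a$. ◇

### 2.2 Harmonic integration

Fix an *offset* $c>0$ and define

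$$L(j):=\sum_{i=0}^{j-1}\frac1{c+i}=\log(c+j)+O(1).$$

Suppose that a copy number $j$ increases at rate $w_1(c+j)$ and decreases at rate $w_2(c+j-1)$. Then $L(j)$ has drift $w_1-w_2$, except at $j=0$, where no decrease is possible. To remove this exception, we use two species and give them a common removal signal that vanishes when either is absent.

The *harmonic integrator* with inputs $w_1,w_2\ge0$ and coupling parameter $\eta>0$ consists of the following reactions, for $(i,i')=(1,2)$ and $(2,1)$:

$$\emptyset\xrightarrow{cw_i}Z_i,\qquad Z_i\xrightarrow{w_i}2Z_i,\qquad Z_i+Z_{i'}\xrightarrow{c\eta}Z_{i'},\qquad 2Z_i+Z_{i'}\xrightarrow{\eta}Z_i+Z_{i'}. \tag{1}$$

The matching condition is that the same ratio $c$ appears in the two production reactions and in the two removal reactions. With mass-action propensities (rate constants times falling factorials), the transitions are

$$z_i\to z_i+1\ \text{ at rate }\ w_i(c+z_i),\qquad z_i\to z_i-1\ \text{ at rate }\ \eta z_1z_2(c+z_i-1). \tag{2}$$

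We call them births and deaths.

**Proposition 2.** *Let (1) be part of a network whose other reactions do not change $z$, and let $w_1,w_2$ depend on the state. Then $\mathcal I:=L(z_1)-L(z_2)$ satisfies $\mathbb A\mathcal I=w_1-w_2$ at every state. If the network is nonexplosive and $\pi$ is stationary, then*

$$\pi(w_1)=\eta\,\pi(z_1z_2)=\pi(w_2).$$

*Proof.* By (2), $\mathbb A^+L(z_i)=w_i$ and $\mathbb A^-L(z_i)=\eta z_1z_2$. The second identity also holds at $z_i=0$, where both sides vanish. Subtract, and apply Lemma 1. ◇

The *harmonic integral controller* for an output $y$ and a set-point $\mu>0$ is obtained by setting

$$w_1=r:=\nu+\alpha\mu,\qquad w_2=\nu+\alpha y,\qquad u=kz_1. \tag{3}$$

Here $\alpha>0$ is the exponential rate, $\nu>0$ is a basal rate and $k>0$ is the input gain. By Proposition 2, every stationary distribution of a nonexplosive closed loop satisfies $\pi(y)=\mu$, whatever the controlled network.

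## 3 Harmonic integral control of linear positive systems

This section compares the rate equations of the controller with the exponential controller, and explains why the integral variable is taken to be logarithmic.

### 3.1 The model

Consider the system

$$\dot x=Ax+Bu+d,\qquad y=Cx,\qquad x\in\mathbb R^n_{\ge0}, \tag{4}$$

with scalar input and output and a constant disturbance $d$. The following assumption, taken from [1], holds throughout.

**Assumption 3.** *The matrix $A$ is Metzler and Hurwitz stable, $B,C,d$ are nonnegative, $g:=-CA^{-1}B>0$ and $\mu_d:=\mu+CA^{-1}d>0$.*

The last condition says that the set-point exceeds the basal output. The rate equations of the controller are

$$\dot z_1=(c+z_1)(r-\eta z_1z_2),\qquad \dot z_2=(c+z_2)(\nu+\alpha y-\eta z_1z_2),\qquad u=kz_1. \tag{5}$$

The closed loop has exactly one nonnegative equilibrium. It satisfies $y^*=\mu$, $z_1^*=\mu_d/(gk)$ and $z_1^*z_2^*=r/\eta$.

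### 3.2 Local stability analysis

Let $H_n(s):=C(sI-A)^{-1}B/g$ and

$$\chi_\tau(s):=\det(sI-A)\,\big[\tau s^2+s+\alpha\mu_dH_n(s)\big].$$

The exponential controller $\dot v=\alpha v(\mu-y)$, $u=kv$, gives the characteristic polynomial $\chi_0$ at its positive equilibrium [1].

**Theorem 4.** *Let $\eta=r/c^2$. The eigenvalues of (4)–(5) at the equilibrium are the roots of $\chi_\tau$ for some $\tau=\tau(k)\in(0,1/(4r)]$. If all roots of $\chi_0$ have real part less than $-\rho<0$, then for all sufficiently large $\nu$ the same holds for these eigenvalues, simultaneously for all $k>0$.*

*Proof.* Put $\theta_i=z_i^*/(c+z_i^*)$. Since $z_1^*z_2^*=c^2$, we have $\theta_1+\theta_2=1$, so $\tau:=\theta_1\theta_2/r\le1/(4r)$. The Jacobian of (5) with respect to $z$ has determinant zero and trace $-r/\theta_1-r/\theta_2=-1/\tau$. The linearized transfer function from $y$ to $u$ is therefore

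$$-\frac{k\alpha\eta z_1^*(c+z_1^*)(c+z_2^*)}{s(s+1/\tau)}=-\frac{\alpha\mu_d}{g\,s(1+\tau s)},$$

which proves the first claim. As $\tau\to0$, $n+1$ roots of $\chi_\tau$ converge to those of $\chi_0$. The sum of all roots is $\operatorname{tr}A-1/\tau$, so the remaining root tends to $-\infty$. ◇

Locally, the harmonic controller is thus an exponential controller followed by a lag that is short for every gain. The relation $\eta=r/c^2$ is not needed for the stochastic results.

### 3.3 The role of the logarithm

Suppose that the loop is at equilibrium and that the gain is changed from $k$ to $\lambda k$. If the loop settles again, the exponential controller gives

$$\alpha\int_0^\infty(\mu-y)\,dt=-\log\lambda \tag{6}$$

for every $k$. A linear, polynomial or rational integral variable cannot reproduce this behavior.

**Proposition 5.** *Let (4) be controlled by a polynomial system $\dot z=f(z,y)$, $u=kz_1$, that has a semialgebraic $C^1$ function $\mathcal J(z)$ with $\dot{\mathcal J}=\alpha(\mu-y)$. Assume that there is a unique nonnegative equilibrium for each $k>0$. Fix $\lambda\ne1$, and assume that the loop settles after each change from $k$ to $\lambda k$. Then $\int_0^\infty(\mu-y)\,dt$ tends to $0$, $+\infty$ or $-\infty$ as $k\to0$, and likewise as $k\to\infty$.*

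*Proof.* The integral equals $(\mathcal J^*(\lambda k)-\mathcal J^*(k))/\alpha$, where $\mathcal J^*(k)$ is the equilibrium value of $\mathcal J$. The function $\mathcal J^*$ is semialgebraic. Near either end of $(0,\infty)$, it therefore vanishes identically or equals $ak^b(1+o(1))$ with $a\neq0$ and $b$ rational [15]. If it has a finite limit, the integral tends to zero. Otherwise the integral is asymptotic to $a(\lambda^b-1)k^b/\alpha$, which diverges. ◇

## 4 Harmonic integral control of stochastic unimolecular networks

The control problem is stated in Section 4.1. Sections 4.2 and 4.3 establish a drift condition and a minorization condition, both uniform in the gain. The main result follows in Section 4.4, its sharpness in Section 4.5 and an example in Section 4.6.

### 4.1 The control problem

The controlled network has copy numbers $x\in\mathbb Z^n_{\ge0}$. Its internal reactions are finitely many mass-action reactions, each with a single reactant molecule and arbitrary products among $X_1,\dots,X_n$. In addition, $X_i$ is produced at rate $B_iu+d_i$. Thus $\mathbb Ax=Ax+Bu+d$, and we impose Assumption 3.

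The output is $y=Cx$, and $Y(t)$ denotes its value at time $t$. Sensing and actuation are catalytic, so no reaction changes both $x$ and $z$. The state is $\sigma=(x,z)$, and $|x|:=\sum_ix_i$.

**Problem 6.** *Find a mass-action controller with $u=kz_1$, whose other rate constants do not depend on $k$, and a constant $K$ such that the following hold for all $k,\lambda>0$:*

*(a) the closed loop has a unique stationary distribution $\pi_k$, and from every initial state its law converges to $\pi_k$ and $\mathbb EY(t)\to\pi_k(y)=\mu$;*

*(b) $\operatorname{Var}_{\pi_k}(y)\le K$;*

*(c) if the initial law is $\pi_k$ and the gain is $\lambda k$, then*

$$\int_0^\infty|\mu-\mathbb EY(t)|\,dt\le K(1+\lambda+|\log\lambda|);$$

*(d) in the same experiment, (6) holds up to a bounded error:*

$$\Big|\alpha\int_0^\infty(\mu-\mathbb EY(t))\,dt+\log\lambda\Big|\le K.$$

**Remark 7.** The exponential controller violates (a), since it cannot leave the state $v=0$. The antithetic controller violates (c), whatever its coupling parameter. Indeed, it produces $Z_1$ at a constant rate, say $r$. If we start from a stationary law with finite means and halve the gain, then

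$$\mathbb Eu(t)\le\frac{\mu_d}{2g}+\frac{krt}2\le\frac{3\mu_d}{4g}\qquad\text{for }t\le\frac{\mu_d}{2gkr}.$$

On this interval, $\mu-\mathbb EY(t)\ge\frac{\mu_d}{4g}\int_0^tCe^{As}B\,ds$. The integral in (c) is thus at least of order $1/k$ as $k\to0$.

From now on the controller is (2)–(3). The closed loop is nonexplosive for every $c>0$. To see this, note that the births of $Z_1$ are dominated by a linear birth process. The network is then a branching process with locally bounded immigration, and the births of $Z_2$ have a locally bounded rate per molecule. Deaths cannot outnumber the initial molecules and the births.

Below, $K$ and $\delta$ denote positive constants that may change from line to line. They may depend on the network and on $\alpha,\mu,\nu,\eta,c$, but **never on $k$**. We write $f\asymp h$ for $\delta h\le f\le Kh$.

Since $g>0$, we can label the species so that, for some $m\le n$,

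$$B_1>0,\qquad A_{i+1,i}>0\ \ (1\le i<m),\qquad C_m>0. \tag{7}$$

We use the functions

$$\xi:=\mathcal I+\log k,\qquad D:=1+y+z_1z_2,\qquad z_\wedge:=\min\{z_1,z_2\},\qquad p:=-CA^{-1}x\ge0 .$$

They satisfy

$$e^\xi\asymp k\,\frac{c+z_1}{c+z_2},\qquad \mathbb A\xi=\alpha(\mu-y),\qquad \mathbb Ap=gu-y+\mu-\mu_d. \tag{8}$$

### 4.2 A drift condition uniform in the gain

For large $k$, the input $u=kz_1$ is either zero or very large. We therefore replace it by a function $U$ that varies more moderately.

**Lemma 8.** *Let $c>2$. There is a function $U=kU_0(z)>0$, with $U_0$ independent of $k$, increasing in $z_1$ and decreasing in $z_2$, such that:*

*(a) $\mathbb AU^2\le U^2(K-\delta D)$ and $\mathbb AU\le U(K-\delta D)$;*

*(b) $u\le KUD$, and $U(1+z_2\mathbf 1_{z_1=1})\le Ku$ whenever $z_1\ge1$;*

*(c) $\delta(1+z_\wedge)\le U^2e^{-2\xi}\le K(1+z_\wedge)^q$ for some integer $q$;*

*(d) the sum over all transitions of the rate times $(\Delta\xi)^2+(\Delta U/U)^2$ is at most $KD$.*

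*Proof.* Choose an integer $q\ge c$ with $qc>2(q+1)$, and note that $q\ge3$. Set $U^2:=k^2\min\{F_1,F_2\}$, where

$$F_1:=\frac{(c+z_1)(c+z_1+1)}{c+z_2},\qquad F_2:=\frac{\binom{z_1+q}{q}}{(c+z_2)(c+z_2+1)} .$$

From (2),

$$\frac{\mathbb AF_1}{F_1}=2r-w_2\frac{c+z_2}{c+z_2+1}+\eta z_1z_2\Big(1-2\,\frac{c+z_1-1}{c+z_1+1}\Big),$$

$$\frac{\mathbb AF_2}{F_2}=qr\frac{c+z_1}{1+z_1}-2w_2\frac{c+z_2}{c+z_2+2}+\eta z_1z_2\Big(2-q\,\frac{c+z_1-1}{q+z_1}\Big).$$

For $z_1\ge1$, the two brackets are at most $1-2c/(c+2)<0$ and $2-qc/(q+1)<0$. Hence $\mathbb AF_i\le F_i(K-\delta D)$. At a state where $F_i$ attains the minimum, $\mathbb AU^2\le k^2\mathbb AF_i$. By concavity, $\mathbb AU\le\mathbb AU^2/(2U)$. This proves (a).

Both $\sqrt{F_i}$ are at least $\delta z_1/(1+z_2)$, and $1+z_2\le D$ if $z_1\ge1$. Also, $\sqrt{F_1}\le Kz_1$ if $z_1\ge1$, and $\sqrt{F_2}\le K/(1+z_2)$ if $z_1=1$. This proves (b).

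Statement (c) follows from $F_1e^{-2\mathcal I}\asymp1+z_2$ and $F_2e^{-2\mathcal I}\asymp(1+z_1)^{q-2}$. Finally, $z_i$ jumps at rate at most $KD(c+z_i)$, and each such jump has $|\Delta\xi|+|\Delta U|/U\le K/(c+z_i)$. This proves (d). ◇

Define $\Phi:=1+|x|+U+|\xi|$. By (8) and Lemma 8(c), its sublevel sets are finite for each $k$.

**Lemma 9.** *Let $c>2$. There are functions $V_2\asymp1+|x|^2+U^2$ and $V\asymp\Phi^2$ such that*

$$\mathbb AV_2\le K-\delta V_2,\qquad \mathbb AV\le K-\delta\,(\Phi+|x|^2+D).$$

*Proof.* Since no reaction changes both $x$ and $z$, the product rule holds for $\mathbb A$ applied to a function of $x$ times a function of $z$.

**Step 1: large inputs.** Let

$$f:=1+\sum_{i=1}^m\frac1{1+x_i},\qquad \Gamma:=x_m+\sum_{i=2}^m\frac{x_{i-1}}{(1+x_i)^2}.$$

A bound on $\Gamma$ bounds $x_m,x_{m-1},\dots,x_1$ in turn. Hence $\Gamma\to\infty$ as $x_1\to\infty$, uniformly in the other coordinates.

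The coordinate $x_i$ decreases by one unit at a time, at rate at most $Kx_i$. By (7), for $i\le m$ it increases at rate at least $\delta x_{i-1}$, where $x_0:=u$. Thus

$$\mathbb Af\le K-\delta\sum_{i=1}^m\frac{x_{i-1}}{(1+x_i)^2}.$$

Together with Lemma 8(a) and $D\ge C_mx_m$, this gives constants $K_1,\delta_1$ such that

$$\mathbb A(U^2f)\le U^2\Big(K_1-\delta_1\Big[D+\Gamma+\frac u{(1+x_1)^2}\Big]\Big).$$

The states with $z_1=0$ need an extra term. Let $\phi(j):=(1+j)^{-\epsilon}$ with $0<\epsilon\le1$. Since $(1+1/j)^\epsilon-1\le\epsilon/j$, we have $\mathbb A\phi(x_1)\le K\epsilon\,\phi(x_1)$ with $K$ independent of $\epsilon$. Fix $\epsilon$ so that $K\epsilon\le rc/2$, and put $G:=U^2\phi(x_1)\mathbf 1_{z_1=0}$.

The set $\{z_1=0\}$ is left at rate $rc$ and is entered from $\{z_1=1\}$ at rate $\eta cz_2$. By the monotonicity of $U$,

$$\mathbb AG\le U^2\phi(x_1)\Big(\eta cz_2\mathbf 1_{z_1=1}-\frac{rc}2\mathbf 1_{z_1=0}\Big).$$

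Choose, in this order:

- $N_0$ such that $\delta_1\Gamma\ge K_1$ whenever $x_1>N_0$;
- $\Lambda$ such that $\Lambda rc\,\phi(N_0)/2\ge K_1$;
- $N_1\ge N_0$ such that $\Lambda\eta c\,\phi(N_1)\le\delta_1/2$.

Then $V_0:=U^2f+\Lambda G$ satisfies $\mathbb AV_0\le-\delta_1U^2D/2$ whenever $z_1=0$ or $x_1>N_1$.

The same inequality holds when $z_1\ge1$, $x_1\le N_1$ and $U$ exceeds a sufficiently large constant. Indeed, Lemma 8(b) then gives

$$\frac{\delta_1u}{(1+N_1)^2}\ge K_1+\Lambda\eta cz_2\mathbf 1_{z_1=1}.$$

At the remaining states $U$ is bounded, and $\mathbb AV_0\le KU^2D$. Hence $\mathbb AV_0\le-\delta U^2D+KUD$ everywhere.

Let $V_1$ be $V_0$ plus a large multiple of $U$. Lemma 8(a) gives $\mathbb AV_1\le KU-\delta(U+U^2)D$, and so

$$\mathbb AV_1\le K-\delta(U+U^2)D,\qquad V_1\asymp U+U^2. \tag{9}$$

**Step 2: large copy numbers in the network.** Let $\ell:=-\mathbf 1^TA^{-1}x\asymp|x|$. By Lemma 8(b), $\mathbb A\ell\le K-|x|+KUD$. The jumps of $x$ are bounded and have total rate at most $K(1+|x|+u)$. Therefore

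$$\mathbb A\ell^2\le K-\delta|x|^2+K(1+\ell)UD,$$

$$\mathbb A(\ell U)\le K\ell U-\delta\ell UD+K(U+U^2)D.$$

Add a large multiple of $\ell U$ to $1+\ell^2$ to cancel the term $\ell UD$. Bound the resulting term $K\ell U$ by Young's inequality, and then add a large multiple of $V_1$. By (9), we obtain $V_2\asymp1+|x|^2+U^2$ with

$$\mathbb AV_2\le K-\delta\big(|x|^2+(U+U^2)D\big). \tag{10}$$

This implies the first claim.

**Step 3: small inputs.** By (8), $\mathbb A(\alpha p-\xi)=\alpha(gu-\mu_d)$. This combination is the counterpart of the left eigenvector used in the perturbation arguments of [1]. By Lemma 8(a) and (b), for large $\Lambda'$ the function $W:=\alpha p-\xi+\Lambda'U$ satisfies

$$\mathbb AW\le-\alpha\mu_d+KU.$$

The inequality $(a+b)_+^2\le a_+^2+2a_+b+b^2$ and Lemma 8(b) and (d) give

$$\mathbb AW_+^2\le-2\alpha\mu_dW_++KUW_++K(D+U^2D+|x|).$$

We have $W_+\le\xi_-+K|x|+KU$. By Lemma 8(c),

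$$\xi_-\le K+(\log U)_-+K\log(1+z_\wedge).$$

Since $U(\log U)_-\le1$ and $z_\wedge\le D$, this gives $U\xi_-\le K+KUD$. It follows that

$$\mathbb AW_+^2\le-2\alpha\mu_dW_++K\big(D+|x|^2+(U+U^2)D\big).$$

Moreover, $L(z_\wedge)=\min\{L(z_1),L(z_2)\}$, so

$$\mathbb AL(z_\wedge)\le r+\alpha y-\eta z_1z_2\le K(1+|x|^2)-\eta D.$$

Let $V$ be $W_+^2$ plus a large multiple of $L(z_\wedge)$ plus a still larger multiple of $V_2$. By (10),

$$\mathbb AV\le K-\delta(W_++|x|^2+U^2+D).$$

Finally, $\xi_-\le W_+\le K\Phi$. Lemma 8(c) gives $\xi_+\le e^\xi\le KU$ and $L(z_\wedge)\le K\Phi$. Hence $V\asymp\Phi^2$, and the second claim follows. ◇

### 4.3 A minorization condition uniform in the gain

The number of states in a sublevel set of $\Phi$ grows without bound as $k\to0$ or $k\to\infty$, so finiteness alone gives no uniform estimate. We use instead the fact that one molecule of the scarce controller species removes a random fraction of the abundant one. Let $P_t$ denote the transition function.

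**Lemma 10.** *Let $c>2$. For every $R$ there is $\varepsilon>0$ with the following property. For every $k>0$ there is a probability measure $\gamma_k$ such that $P_3(\sigma,\cdot)\ge\varepsilon\gamma_k$ whenever $\Phi(\sigma)\le R$.*

*Proof.* In this proof the constants may also depend on $R$. Without input or disturbance, the network has mean $e^{At}x\to0$, so it reaches $0$ with positive probability. For each $|x|\le R$, fix a finite sequence of internal reactions leading from $x$ to $0$, and call it the clearing path.

On $\{\Phi\le R\}$ we have $z_\wedge\le K$ and $k(c+z_1)\asymp c+z_2$. Put $N:=\max\{k,1/k\}$.

If $N$ is at most a fixed constant, these states lie in a finite set independent of $k$. The state $x=0$, $z=(0,1)$ is accessible from every state: make both $z_i$ positive, reduce $z_2$ to $1$, reduce $z_1$ to $0$, and clear the network. Along finitely many such paths the rates are bounded above and below, and the claim follows.

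We may therefore assume that $N$ is large. Write $(a,b)=(z_1,z_2)$ if $k=N$, and $(a,b)=(z_2,z_1)$ if $k=1/N$. Initially $a\le K$ and $b\asymp N$.

**Step 1: runs of deaths.** Suppose that $1\le a\le K$, $b\asymp N$ and $|x|\le R$. Deaths of $b$ have rate $\asymp N^2$, and deaths of $a$ have rate $\asymp N$. All other transitions, including actuation, have total rate at most $KN$.

For $\delta N\le j\le b$, a *run to $j$* is the event that the next $b-j$ jumps are deaths of $b$ and that the following jump is a death of $a$. We have

$$\mathbb P(\text{run to }j)\ge(1-K/N)^{KN}\,\frac\delta N\ge\frac{\delta'}N. \tag{11}$$

Conditionally on this event, its mean duration is at most $K/N$.

**Step 2: reaching a resting set.** Apply (11) at most $K$ times, each time summing over $j\in[b/2,b]$. With probability at least $\delta$, the chain reaches before time $1$ a state with $a=0$, $b\asymp N$ and $x$ unchanged.

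While $a=0$, there are no deaths in the controller. As long as $x$ follows its clearing path, $b$ is dominated by a pure birth process with rate $K(c+b)$. As long as $b\le KN$ as well, the rates of actuation, basal production and births of $a$ are at most $K$.

Construct each reaction by thinning its own Poisson process. The following three events then involve different Poisson processes, and each has probability at least $\delta$:

- the internal reactions complete the clearing path within one time unit;
- the dominating birth process stays below $KN$ for three time units;
- the Poisson processes of rate $K$ that dominate actuation, basal production and births of $a$ have no point for three time units.

Hence there is $\beta>0$ such that, with probability at least $\delta$, the chain spends the whole interval $[2,3]$ in

$$\mathcal R:=\{x=0,\ a=0,\ \beta N\le b\le KN\}.$$

**Step 3: forgetting the initial state.** For an integer $j\in[\beta N/2,\beta N]$, let $\sigma_j$ be the state $x=0$, $a=0$, $b=j$. In $\mathcal R$ and at $\sigma_j$, the total jump rate is $\asymp N$, and births of $a$ have rate at least $\nu c$.

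By (11), from any state of $\mathcal R$, a birth of $a$ followed by a run to $j$ has probability at least $\delta/N^2$. Its conditional mean duration is at most $K/N$. Let $h$ be twice this bound. By Markov's inequality, and since the rate at $\sigma_j$ is at most $KN$, with probability at least $\delta/N^2$ these jumps and no others occur in a time window of length $h$.

For $1\le l\le\lfloor1/h\rfloor$, consider the event that the chain stays in $\mathcal R$ on $[2,2+(l-1)h]$ and then makes exactly these jumps in the next window. It has probability at least $\delta/N^2$. These events are disjoint for distinct pairs $(l,j)$. The Markov property gives

$$P_3(\sigma,\cdot)\ge\frac\delta{N^2}\sum_{l=1}^{\lfloor1/h\rfloor}\ \sum_{\beta N/2\le j\le\beta N}P_{1-lh}(\sigma_j,\cdot).$$

The right-hand side does not depend on $\sigma$. It has $\asymp N^2$ terms, so its mass is bounded below. ◇

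### 4.4 Main result

**Theorem 11.** *Consider a unimolecular network as in Section 4.1 that satisfies Assumption 3. For every $c>2$ and all $\alpha,\nu,\eta>0$, the harmonic integral controller (2)–(3) solves Problem 6.*

*Proof.* We use the Foster–Lyapunov criterion [16] in the following form. Suppose that a nonexplosive chain has a state accessible from all states, and that $\mathbb AV\le K-F$, where $V,F\ge0$ have finite sublevel sets. Then there is a unique stationary distribution $\pi$, it satisfies $\pi(F)\le K$, and

$$\mathbb E_\sigma V(\sigma(t))+\int_0^t\mathbb E_\sigma F(\sigma(s))\,ds\le V(\sigma)+Kt. \tag{12}$$

An accessible state was found in the proof of Lemma 10. By Lemma 9, we can take $F=\delta(\Phi+|x|^2+D)$. Thus $\pi_k$ exists, is unique and satisfies $\pi_k(\Phi+|x|^2)\le K$. This proves (b). Proposition 2 gives $\pi_k(y)=\mu$.

**Proof of (a) and (c).** We follow the classical coupling method [17]. Consider two independent copies of the chain, the second marked by primes. By Lemma 9 and the concavity of the square root, their joint generator satisfies

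$$\mathbb A\sqrt{V+V'}\le\frac K{\Phi+\Phi'}-\delta,\qquad \mathbb A\sqrt{V_2}\le K-\delta|x|.$$

Take $\Lambda$ large and then $R$ large, both independent of $k$. Then

$$\Psi:=\Lambda\sqrt{V+V'}+\sqrt{V_2}+\sqrt{V_2'}\asymp\Phi+\Phi'$$

satisfies $\mathbb A\Psi\le-\delta(1+y+y')$ on $\{\Phi+\Phi'>R\}$. Call $\int(1+Y+Y')\,dt$ the cost. By Dynkin's formula, the expected cost of reaching $\{\Phi+\Phi'\le R\}$ is at most $K(\Phi+\Phi')$.

Once this set is reached, perform a trial of duration $3$. By Lemma 10, the two endpoints can be coupled to agree with probability at least $\varepsilon$. Each path is filled in according to its conditional law given its endpoints. After a success the copies move together. After a failure they move independently, and the procedure is repeated.

By (12), the expected cost of a trial and the expected value of $\Phi+\Phi'$ at its end are at most $K$. The $i$-th trial takes place with probability at most $(1-\varepsilon)^{i-1}$. The copies therefore merge almost surely, and

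$$\int_0^\infty|\mathbb E_\sigma Y(t)-\mathbb E_{\sigma'}Y(t)|\,dt\le K\big(\Phi(\sigma)+\Phi(\sigma')\big).$$

Averaging over $\sigma'\sim\pi_k$ gives convergence to $\pi_k$ in total variation, as well as

$$\int_0^\infty|\mathbb E_\sigma Y(t)-\mu|\,dt\le K\Phi(\sigma). \tag{13}$$

Since $\mathbb AV_2\le K-\delta V_2$, the second moment of $Y(t)$ is bounded in $t$. Hence $\mathbb E_\sigma Y(t)\to\mu$, which completes (a).

Indicating the gain by a subscript, we have $\Phi_{\lambda k}\le(1+\lambda)\Phi_k+|\log\lambda|$. Apply (13) at the gain $\lambda k$ and average over $\sigma\sim\pi_k$ to obtain (c).

**Proof of (d).** By (8), the process $\xi(\sigma(t))-\alpha\int_0^t(\mu-Y)\,ds$ is a local martingale. From a fixed initial state, its expected quadratic variation on $[0,t]$ is finite by Lemma 8(d) and (12). Hence

$$\mathbb E_\sigma\xi(\sigma(t))=\xi(\sigma)+\alpha\int_0^t(\mu-\mathbb E_\sigma Y(s))\,ds.$$

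By (13), this has a limit as $t\to\infty$. By (12), the time averages of $\mathbb E_\sigma|\xi|$ have upper limit at most $K$. Therefore

$$\Big|\xi(\sigma)+\alpha\int_0^\infty(\mu-\mathbb E_\sigma Y(t))\,dt\Big|\le K.$$

Apply this at the gain $\lambda k$, where $\xi_{\lambda k}=\xi_k+\log\lambda$. Average over $\sigma\sim\pi_k$, which (13) permits, and use $\pi_k(|\xi_k|)\le K$. ◇

The theorem places no upper bound on $\alpha$, so it also applies when the deterministic equilibrium is unstable. By (d), the logarithmic growth in (c) as $\lambda\to0$ is the exact order for this controller.

### 4.5 Sharpness of the condition $c>2$

The threshold has an informal explanation. At high gain, one molecule of $Z_1$ reduces $Z_2$ to at most a fraction $\theta$ of its value with probability about $\theta^c$. Meanwhile it delivers a burst of input of size about $1/\theta$. Such bursts have finite variance only if $c>2$. The proof below does not rely on this approximation.

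**Theorem 12.** *Consider any network as in Theorem 11, and let $0<c\le2$ and $\alpha,\nu,\eta>0$. If $\pi_k$ are stationary distributions of the closed loop along a sequence $k\to\infty$, then $\operatorname{Var}_{\pi_k}(y)\to\infty$.*

*Proof.* By Proposition 2, $\pi_k(y)=\mu$ and $\pi_k(z_1z_2)=r/\eta$. Suppose that $\pi_k(y^2)\le K$ along a subsequence, and write $\pi=\pi_k$.

**Step 1.** Counting only the descendants of the initial molecules gives $\mathbb E_\sigma Y(1)\ge Ce^Ax$. The nonnegative rows $Ce^A$ and $-CA^{-1}$ have the same support, namely the species from which the output can be reached. Hence $p\le KCe^Ax$ and $y+x_1\le Kp$. By stationarity and Jensen's inequality, $\pi(p^2)\le K$.

A reaction can decrease $p$ only if its reactant lies in this support. Thus $\mathbb A^-p\le Kp$ and $\mathbb A^-p^2\le Kp^2$, and Lemma 1 gives $\pi(\mathbb Ap)=\pi(\mathbb Ap^2)=0$. By (8), $\mathbb Ap^2\ge2p(gu-y)$. We conclude that

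$$\pi(u)=\mu_d/g,\qquad \pi\big(u(1+y+x_1)\big)\le K. \tag{14}$$

**Step 2.** Let $J:=\lceil\sqrt k\rceil$ and

$$\Theta:=\frac{k\min\{x_1,J\}\,\mathbf 1_{z_1\ge1}}{J+z_2}.$$

This function decreases only through a decrease of $x_1$, a birth of $Z_2$ or the death of the last $Z_1$. Each of these contributes at most $Ku(1+y+x_1)$ to $\mathbb A^-\Theta$. Actuation gives

$$\mathbb A^+\Theta\ge\frac{B_1ku\,\mathbf 1_{x_1<J}}{J+z_2}.$$

Also, $ku\mathbf 1_{x_1\ge J}/(J+z_2)\le ux_1$. Lemma 1 and (14) therefore yield

$$\pi\Big(\frac{z_1}{J+z_2}\Big)\le\frac K{k^2}. \tag{15}$$

**Step 3.** Put $T_j:=\pi(z_1z_2;\,z_2\le j)$. For $\epsilon>0$,

$$\pi(z_1;\,z_2\le\epsilon k)\le\frac{K(J+\epsilon k)}{k^2},\qquad \pi(z_1;\,z_2>k/\epsilon)\le\frac{\epsilon r}{\eta k}.$$

Fix $\epsilon$ small. For large $k$, at least half of $\pi(z_1)=\mu_d/(gk)$ then comes from $\epsilon k<z_2\le k/\epsilon$. Hence $T_M\ge\delta$ for $M:=\lfloor k/\epsilon\rfloor$.

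Apply Lemma 1 to the indicator of $\{z_1\ge1,\ z_2\le j\}$. In the inflow, keep only the deaths of $Z_2$. This gives

$$\eta(c+j)(T_{j+1}-T_j)\le\eta cT_j+(c+j)e_j,\qquad e_j:=\pi(w_2;\,z_1\ge1,\ z_2=j).$$

By (14), $\sum_je_j\le K/k$. Since $c\le2$, for $j\ge1$ we obtain

$$T_{j+1}\le(1+1/j)^2\,T_j+e_j/\eta.$$

Iterating gives $T_M/M^2\le(T_j+K/k)/j^2$ for $1\le j\le M$. Thus $T_j\ge\delta(j/k)^2$ for $K\sqrt k\le j\le M$, and

$$\pi\Big(\frac{z_1}{J+z_2}\Big)\ge\pi\Big(\frac{z_1z_2}{(J+z_2)^2}\Big)\ge\delta\sum_{j}\frac{T_j}{(J+j)^3}\ge\frac{\delta\log k}{k^2}.$$

This contradicts (15) for large $k$. ◇

**Remark 13.** One controller species is not enough for Problem 6 if sensing is catalytic and the propensities are affine in $y$. By (a), the set $\{z_1=0\}$ must be left at a rate $a_0+b_0y$ with $a_0+b_0>0$. Step 1 above gives $\pi_k(z_1)=\mu_d/(gk)$, so (b) and the Cauchy–Schwarz inequality imply that $\pi_k(1+y;\,z_1\ge1)\to0$ as $k\to\infty$. The flux out of $\{z_1=0\}$ then tends to $a_0+b_0\mu>0$. The flux into it comes from finitely many values of $z_1$ and tends to zero. This contradicts Lemma 1.

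### 4.6 Example: gene expression

Consider the gene expression network of [1] with unit rates and no disturbance:

$$\emptyset\xrightarrow{u}X_1,\qquad X_1\to X_1+X_2,\qquad X_1\to\emptyset,\qquad X_2\to\emptyset,\qquad y=x_2 .$$

For the deterministic model with $\eta=r/c^2$, Theorem 4 gives

$$\chi_\tau(s)=\tau s^4+(1+2\tau)s^3+(2+\tau)s^2+s+\alpha\mu .$$

By the Routh–Hurwitz criterion, this polynomial is stable exactly when $\alpha\mu<2(1+\tau)^2/(1+2\tau)^2$. The largest lag, $\tau=1/(4r)$, occurs at $k=\mu/c$. The equilibrium is therefore locally exponentially stable for all gains if and only if

$$\alpha\mu<2\Big(\frac{4r+1}{4r+2}\Big)^2 .$$

As $\nu\to\infty$, this becomes the condition $\alpha\mu<2$ found in [1] for the exponential controller.

In the stochastic model with $c=3$, Theorem 11 applies for all $\alpha,\mu,\nu,\eta>0$. Halving the transcription gain $k$ causes an integrated absolute error in the mean protein number that is bounded independently of $k$. Under antithetic control, this error is at least of order $1/k$ as $k\to0$.

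## 5 Discussion

Gain independence does not require an absorbing state. For stable unimolecular networks, the harmonic controller combines exact regulation of the mean with performance bounds that are uniform in the input gain, and it does so exactly when $c>2$.

The result has three limitations.

- Exact tracking is robust to the controlled network and to $\eta$, but it relies on the matched rate constants in (1).
- The stochastic bounds are uniform in the input gain only. Their constants depend on the other parameters, and we have not tried to optimize them.
- Two of the reactions are trimolecular.

The last limitation is not needed for integration itself. Let $Z_1$ and $Z_2$ bind into a complex with copy number $z_3$, and put $n_i=z_i+z_3$. Births of $n_i$ at rate $w_i(c+n_i)$ and deaths at rate $\eta z_3(c+n_i-1)$ require only bimolecular reactions, and $L(n_1)-L(n_2)$ again has drift $w_1-w_2$. We have not proved the uniform bounds for this variant. We also leave open whether Problem 6 can be solved without any matching of rate constants.
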